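# False peaks at the foot of true peaks: the family-wise error rate of multiple testing of local maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STEM algorithm of Schwartzman, Gavrilov and Adler detects peaks by testing the local maxima of smoothed data. Its Bonferroni version was stated to control the family-wise error rate (FWER) whenever the signal strength $a$ grows faster than $\sqrt{\log L}$, where $L$ is the size of the search space. We show that this is false when the smoothed peaks are twice continuously differentiable, which in white noise is always the case. The FWER can tend to one, and no growth condition on $a$ prevents this for all peak shapes. The errors occur at the feet of the true peaks. For regular peak shapes and noise of finite range we find the asymptotic FWER exactly. If the smoothed peak vanishes to order $k$ at the edge of its support, control is lost sharply at an explicit multiple of $(\log L)^{(k-1)/2}/(\log\log L)^{(k-2)/2}$. Adding a multiple of the curvature to the test statistic restores control, for a broad class of peaks at every signal strength and every $L$.

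## 1. Introduction

Smoothing makes peaks easier to detect, but it also moves signal into places where there was none. A test calibrated under pure noise need not be valid there. One remedy is to trim the detected regions afterwards [Perone Pacifico et al. (2007)]. Schwartzman, Gavrilov and Adler (2011), henceforth SGA, proposed another. Their STEM algorithm tests only at local maxima of the smoothed data. The flanks of a strong peak are steep, so they should contain no local maxima, and the leaked signal should never be tested. On this basis, Theorem 4 of SGA asserts asymptotic strong control of the FWER when $(\log L)/a^2\to0$.

A smooth flank, however, is not steep all the way down. However strong the peak, it meets the baseline with zero slope. This paper asks what happens there, and how strong the signal must really be for the leaked signal to be harmless.

The question seems to have been passed over. Lemmas 9 and 10 of SGA treat the smallest absolute slope on the flanks as positive. Cheng and Schwartzman (2017), who extend the false discovery rate (FDR) theory to random fields, make this an assumption. It cannot hold if the smoothed peak is differentiable at the ends of its support. The same approach has been applied to change points [Cheng, He and Schwartzman (2020)]. Green and Taylor (2025) control a per-comparison error rate, and expect that an analysis like that of SGA would give FWER control. Mor Waknin and Shkolnisky (2026) obtain FWER control for a different detector, which deletes a neighborhood of each selected location before selecting the next.

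Our answer has four parts.

1. For every twice continuously differentiable smoothed peak, the FWER tends to one along some sequence of signals satisfying the condition of SGA. For every prescribed growth of $a$, however fast, some fixed peak shape defeats the procedure.
2. For regular peak shapes, each foot of a true peak acts like an extra stretch of pure noise of explicit length. This gives the asymptotic FWER.
3. That length passes from zero to infinity at a sharp critical signal strength.
4. A statistic combining height and curvature removes the problem.

The tools are classical. Poisson limits for high local maxima of pure noise are treated by Leadbetter, Lindgren and Rootzén (1983) and Beliaev and Hegde (2026). Their parabolic shape was described by Lindgren (1970), and Kac–Rice formulas with a trend appear in Cheng (2023). Results on the supremum of a process with a trend [e.g., Bai et al. (2017)] do not answer our question, since the supremum over a flank is attained at its top, where there is no local maximum. Statistics combining height and curvature have been used in astronomy to gain power [Barreiro et al. (2003), López-Caniego et al. (2005)]. Here they serve to make the $p$-values valid in the presence of signal.

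## 2. Theory

### 2.1. The model

We work directly with the smoothed data on $[-L/2,L/2]$,

$$y(t)=\mu(t)+z(t),\qquad \mu(t)=\sum_{j=1}^J a_j\,g(t-\tau_j),\qquad g=w*h,\quad a_j>0 .$$

Here $h\ge0$ is the peak shape, with support $[-b,b]$, and $w\ge0$ is the kernel, with support $[-\gamma,\gamma]$. Put $b_\gamma=b+\gamma$. Units of height and time are chosen so that $\operatorname{var}z=\operatorname{var}\dot z=1$. Let $r$ be the correlation function of $z$, and set

$$\lambda=\operatorname{var}\ddot z,\qquad \rho=\frac{\sqrt\lambda}{2\pi},\qquad u=\sqrt{2\log L}.$$

Thus $\rho$ is the mean number of local maxima of $z$ per unit length. Limits are taken as $L\to\infty$. The amplitudes and locations may depend on $L$, while $g$ and the law of $z$ are fixed. We assume:

**(A1)** $z$ is a centered stationary Gaussian process with $C^2$ paths, and $r(t)\to0$ as $t\to\infty$.

**(A2)** $g\in C^2(\mathbb R)$ is even and positive exactly on $(-b_\gamma,b_\gamma)$, with $\dot g<0$ on $(0,b_\gamma)$ and $\ddot g(0)<0$. The intervals $(\tau_j-b_\gamma,\tau_j+b_\gamma)$ are disjoint and lie in $[-L/2,L/2]$, and $J/L\to A>0$.

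Condition (A1) implies that $\lambda>1$ and that $r(t)<1$ for $t\neq0$. Symmetry of $g$ only saves notation. The strong signal condition of SGA is

**(SS)** $\min_j a_j/u\to\infty$.

SGA require the smoothed noise to be thrice differentiable. If the raw noise is white, this forces $w$ to have three derivatives in $L^2$, and then $w$ and $g$ belong to $C^2(\mathbb R)$. In white noise, therefore, the smoothness in (A2) follows from their own assumptions.

### 2.2. The procedure and its errors

Let $\tilde T=\{t:\dot y(t)=0,\ \ddot y(t)<0\}$ and $\tilde m=\#\tilde T$. For $0<\kappa<1$ define

$$F(x;\kappa)=1-\Phi\Big(\frac{x}{\sqrt{1-\kappa^2}}\Big)+\kappa e^{-x^2/2}\,\Phi\Big(\frac{\kappa x}{\sqrt{1-\kappa^2}}\Big).\tag{1}$$

The height of a local maximum of $z$ has tail function $F(x)=F(x;\lambda^{-1/2})$ [Cramér and Leadbetter (1967), Chapter 11]. For a fixed $\alpha\in(0,1)$, STEM with the Bonferroni correction reports those $t\in\tilde T$ with

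$$y(t)>\tilde u=F^{-1}\big(\alpha/(\tilde m\vee1)\big).$$

As in SGA, a report is false if it lies in the null region $\mathbb S_0$, the complement in $[-L/2,L/2]$ of the true supports $[\tau_j-b,\tau_j+b]$. Write

$$V(v)=\#\{t\in\tilde T\cap\mathbb S_0:y(t)>v\},\qquad \mathrm{FWER}=\mathrm P\{V(\tilde u)\ge1\}.$$

The null region consists of the set $\mathbb S_{0,\gamma}$ where $\mu=0$, together with $2J$ intervals of length $\gamma$ into which the signal has leaked. We call these intervals the *feet*. Their common profile, measured from the outer end, is

$$f(x)=g(b_\gamma-x),\qquad 0\le x\le\gamma .$$

By (A2), $f(0)=\dot f(0)=\ddot f(0)=0$.

### 2.3. Loss of FWER control

**Theorem 1.** *Assume (A1), and let all amplitudes equal $a=a_L$.*

*(i) Under (A2), if $a/u\to K\in(0,\infty)$, then $\mathrm{FWER}\to1$. Consequently there is a sequence $a_L$ satisfying (SS) for which $\mathrm{FWER}\to1$.*

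*(ii) Let $w$ be any even $C^2$ probability density that is positive exactly on $(-\gamma,\gamma)$ and nonincreasing on $[0,\infty)$. Let the locations be as in (A2) with $b=2\gamma$, and let $a_L$ be any sequence satisfying (SS). Then there is an even unimodal probability density $h$, not depending on $L$, for which (A2) holds and $\limsup\mathrm{FWER}=1$.*

The proof is in Section 5.2. Part (i) contradicts Theorem 4 of SGA. Part (ii) shows that it cannot be repaired by a stronger growth condition alone. The proof of (i) produces a false peak above $(1+c)u$ for some $c>0$. It therefore applies to any height threshold of the form $(1+o(1))u$, including thresholds based on the supremum of the noise.

### 2.4. The asymptotic FWER

In view of Theorem 1(ii), a positive result needs some regularity of the foot. We use a condition of von Mises type.

**(A3)** $z$ has $C^3$ paths and $r$ has compact support. On some interval $(0,x_0]$, $f$ is $C^3$ with $\ddot f>0$, and for some $k\in(2,\infty]$,

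$$\lim_{x\downarrow0}\frac{\dot f(x)\dddot f(x)}{\ddot f(x)^2}=\theta:=\frac{k-2}{k-1}.$$

For $k=\infty$ we read $\theta=1$. The profile $x^k$ has order $k$ in this sense, and $e^{-1/x}$ has order $\infty$. Define

$$\Delta(a)=\max_{0\le x\le\gamma}\Big\{uaf(x)-\frac{a^2}{2}\big[f(x)^2+\dot f(x)^2\big]\Big\},\qquad \ell(a)=\Big(\frac12-\frac1k\Big)^{1/2}\frac{e^{\Delta(a)}}{u\sqrt{1+\Delta(a)}}.\tag{2}$$

**Theorem 2.** *Under (A1)–(A3) and (SS),*

$$\mathrm{FWER}=1-e^{-\Lambda}+o(1),\qquad \Lambda=\alpha\,\frac{\rho|\mathbb S_{0,\gamma}|+2\rho\sum_{j=1}^J\ell(a_j)}{\rho|\mathbb S_{0,\gamma}|+J}.\tag{3}$$

The proof is in Section 5.3. A true peak adds one test to the Bonferroni denominator. In the numerator, each of its feet counts as a stretch of pure noise of length $\ell(a_j)$. This effective length can diverge although the foot itself has length $\gamma$.

Informally, a noise peak of height about $u$ is close to a parabola with second derivative $-u$. Placed on a foot $m=af$, it produces a local maximum that is shifted uphill and raised by $m-\dot m^2/(2u)$. Raising a peak by $\varepsilon$ multiplies its chance of being significant by about $e^{u\varepsilon}$, which explains $\Delta(a)$. The gain increases as long as $\ddot m<u$, and beyond that point the sum is no longer concave. False peaks thus collect where the curvature of the signal almost cancels that of the noise.

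### 2.5. The critical signal strength

By (2), $\ell(a)\to0$ if $\Delta(a)\le\log u$, and $\ell(a)\to\infty$ if $\Delta(a)\ge(1+\varepsilon)\log u$. For every regular foot, the transition therefore takes place at

$$\Delta(a)\sim\tfrac12\log\log L.\tag{4}$$

For a foot of finite order this can be solved for $a$.

**Corollary 3.** *Assume (A1)–(A3) with $k<\infty$ and $\dddot f(x)\sim c_0k(k-1)(k-2)x^{k-3}$ as $x\downarrow0$. Fix $\varepsilon>0$ and put*

$$a^*=\frac{\sqrt{2\log L}}{c_0k(k-1)}\left\{\frac{2(k-2)}{k(k-1)^2}\,\frac{\log L}{\log\log L}\right\}^{(k-2)/2}.$$

*(i) If $\min_ja_j\ge(1+\varepsilon)a^*$, then $\limsup\mathrm{FWER}\le1-e^{-\alpha}<\alpha$.*

*(ii) If all amplitudes equal $a$, with $a\sqrt{\log L}\to\infty$ and $a\le(1-\varepsilon)a^*$, then $\mathrm{FWER}\to1$.*

The proof is in Section 5.4. The range in (ii) includes every fixed amplitude.

### 2.6. Restoring control

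Near its outer end, a regular foot is much more convex than it is high. Penalizing convexity therefore cancels the gain described above. Fix $\beta>0$ and let

$$\omega^2=1+2\beta+\beta^2\lambda,\qquad \kappa_\beta=\frac{1+\beta\lambda}{\omega\sqrt\lambda}\in(0,1).$$

**Algorithm 4.** Find the local maxima $\tilde T$ of $y$ as before. Report $t\in\tilde T$ if

$$F\Big(\frac{y(t)-\beta\ddot y(t)}{\omega};\ \kappa_\beta\Big)<\frac{\alpha}{\rho L}.$$

**Theorem 5.** *Assume (A1) and apply Algorithm 4.*

*(i) For every $L$ and every nonnegative $\mu\in C^2$, the expected number of reports in $\{t:\mu(t)\le\beta\ddot\mu(t)\}$ is at most $\alpha$. In particular, if $g\in C^2(\mathbb R)$ is even and $f\le\beta\ddot f$ on $[0,\gamma]$, then the FWER is at most $\alpha$ for every $L$, all amplitudes and all locations, with overlapping peaks allowed.*

*(ii) Under (A2), (A3) and (SS), for every $\beta>0$ the FWER has limit superior at most $\alpha$, and all $J$ peaks are detected with probability tending to one.*

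The proof is in Section 5.5. Example 8 shows that the condition in (i) can typically be met when the kernel is no wider than the peak.

## 3. Examples

In these examples the raw noise is white, so $r$ has compact support. We take $h$ even and strictly decreasing on $[0,b]$, and $w$ even and $C^2$ with $\dot w<0$ on $(0,\gamma)$. The shape conditions in (A2) then follow from

$$\dot g(t)=\int_0^\gamma\dot w(s)[h(t-s)-h(t+s)]\,ds,\qquad \ddot g(t)=\int\dot w(t-s)\,dh(s).\tag{5}$$

**Example 6 (Polynomial kernels).** Let $w$ be a polynomial on its support, with $w(\gamma-x)\sim c_wx^{k_w}$ and $k_w\ge3$. Let $h(b-x)\sim c_hx^{k_h}$ with $k_h\ge0$. Differentiating the convolution three times shows that Corollary 3 applies with

$$k=k_w+k_h+1,\qquad c_0=c_wc_h\,\mathrm B(k_w+1,k_h+1),$$

where $\mathrm B$ is the beta function. For the triweight kernel $w\propto(1-t^2/\gamma^2)_+^3$ and truncated Gaussian peaks, $k=4$ and $a^*\asymp(\log L)^{3/2}/\log\log L$. For triweight peaks with the matched filter, $k=7$ and $a^*\asymp(\log L)^3/(\log\log L)^{5/2}$.

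**Example 7 (An infinitely smooth kernel).** Let $w\propto\exp\{-1/(1-t^2/\gamma^2)\}$ on $(-\gamma,\gamma)$, with truncated Gaussian peaks. Then, as $x\downarrow 0$,

$$f^{(i)}(x)\sim C\Big(\frac{\gamma}{2x^2}\Big)^{i-1}e^{-\gamma/(2x)},\qquad i=1,2,3,$$

so $k=\infty$. Lemma 12 below gives $\Delta(a)\sim\gamma^2\log L/\{4\log^4(a/u)\}$ under (SS). By (4), the transition is at

$$\log a\sim\Big(\frac{\gamma^2\log L}{2\log\log L}\Big)^{1/4}.$$

No power of $\log L$ is a strong enough signal for this kernel.

**Example 8 (The cost of the repair).** Suppose that $\gamma\le b$, as for the matched filter. The second formula in (5) shows that $\ddot f>0$ on $(0,\gamma]$. Under (A3), $f/\ddot f\to0$ at $0$ by Lemma 11. Hence $\beta=\sup f/\ddot f$ is finite, and Theorem 5(i) applies.

For the matched filter $g$ is proportional to $r$, so the signal-to-noise ratio at the mode is multiplied by $(1+\beta)/\omega$. As an approximate illustration, take Gaussian peaks with $b$ equal to three standard deviations, and ignore the truncation in computing $g$. Then $g\propto e^{-t^2/2}$, $\lambda=3$, $b^2=9/2$ and $\beta=2/7$. The factor is $9/\sqrt{89}\approx0.954$.

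## 4. Discussion

The failure comes from combining a threshold that tends to infinity with a number of true peaks proportional to $L$. Our results do not contradict the FDR theorem of SGA, whose threshold stays bounded.

The failure is asymptotic, and (4) involves $\log\log L$. We have run no simulations and do not claim that the effect is large at the sizes simulated by SGA. Theorem 5(i) is useful partly because it needs no judgment about when the asymptotic regime begins.

Theorem 1 allows any noise whose correlation tends to zero, whereas Theorem 2 assumes finite range. We have not extended the latter to correlations of unbounded range or to higher dimensions.

## 5. Technical details

### 5.1. Supporting results

Constants $c,C>0$ do not depend on $L$ or on the amplitudes. We write $x_+$ and $x_-$ for the positive and negative parts of $x$. Note that $e^{-u^2/2}=1/L$.

We use the following standard facts. Almost surely $y$ has no degenerate critical point, and the Kac–Rice formula

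$$\mathrm E\sum_{t\in\tilde T\cap I}\psi(t,y)=\int_I\phi(\dot\mu(t))\,\mathrm E\big[\ddot y(t)_-\,\psi(t,y)\mid\dot y(t)=0\big]\,dt\tag{6}$$

holds for Borel sets $I$ [Azaïs and Wschebor (2009), Proposition 1.20 and Theorem 6.4]. The weight $\psi\ge0$ may be a bounded continuous functional of the path and its derivatives near $t$. By monotone convergence it may also be the indicator of an open condition on them. The variables $z(t)$, $\dot z(t)$ and $\ddot z(t)+z(t)$ are independent. Hence the intensity of $\tilde T$ is at most

$$\phi(\dot\mu)(\sqrt\lambda+\ddot\mu_-)\ \text{ everywhere},\qquad\text{and at most }\rho\text{ where }\ddot\mu\ge0.\tag{7}$$

The Borell–TIS inequality states that a centered continuous Gaussian process $X$ on a compact set, with variance at most $s^2$, satisfies $\mathrm P(\max X>\mathrm E\max X+x)\le e^{-x^2/(2s^2)}$ for $x>0$ [Adler and Taylor (2007), Theorem 2.1.1]. With a union bound it gives

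$$\max_{|t|\le L/2}\big(|z(t)|+|\dot z(t)|+|\ddot z(t)|\big)=O_P(u).\tag{8}$$

**Lemma 9.** *Under (A1) and (A2), with all amplitudes equal to $a$,*

$$\tilde u\le u+\{\log(1+a)+O_P(1)\}/u .$$

*If $f$ is convex near $0$, the term $\log(1+a)$ may be dropped.*

*Proof.* Since $F(x)\le2e^{-x^2/2}$ for $x\ge0$,

$$\tilde u\le\sqrt{2\log\frac{2(\tilde m\vee1)}{\alpha}}\le u+\frac1u\log\frac{2(\tilde m\vee1)}{\alpha L}.$$

By (7), $\mathrm E\tilde m\le CL(1+a)$, and the first claim follows from Markov's inequality.

For the second, it suffices to bound $\int\phi(a\dot g)\,a\ddot g_-\,dt$ uniformly in $a$. An interval around $0$ on which $\ddot g<0$ contributes at most $\int\phi=1$. Neighborhoods of $\pm b_\gamma$ contribute nothing. On the rest of the support $|\dot g|\ge c$, so the contribution is at most $Ca\phi(ca)\le C$. ∎

**Lemma 10.** *Assume (A1) and fix $\delta,c>0$. There is a function $\pi(L;\delta,c)\to0$ with the following property. Suppose there are at least $cL$ points $t_i$, at mutual distance at least $c$, such that*

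$$[t_i-\delta,t_i+\delta]\subset\mathbb S_0,\qquad \mu(t_i)\ge cu,\qquad \mu(t_i\pm\delta)\le\tfrac12(1-r(\delta))u .$$

*Then $\mathrm P\{V((1+c/2)u)\ge1\}\ge1-\pi(L;\delta,c)$.*

*Proof.* Keep $\lceil cL\rceil$ of the points and put $\chi=(1-r(\delta))/4$. Choose $0<\eta<\min(c/2,1/4)$ with $(1-\eta)^2+\chi^2>1$.

For a large fixed $n_0$, every $n_0$th point gives a family of variables $z(t_i)$ with correlations at most $\eta$. By Slepian's inequality their maximum stochastically dominates $\sqrt\eta Z_0+\sqrt{1-\eta}\max_{1\le i\le cL/n_0}Z_i$, with the $Z_i$ independent standard normal. This equals $(\sqrt{1-\eta}+o_P(1))u$. So, with probability tending to one, $z(t_i)>(1-\eta)u$ for some $i$.

The residuals $\xi_i^\pm=z(t_i\pm\delta)-r(\delta)z(t_i)$ are independent of $z(t_i)$ and have variance at most one. The probability that some $i$ has both $z(t_i)>(1-\eta)u$ and $\max(\xi_i^+,\xi_i^-)>\chi u$ is therefore at most $2\lceil cL\rceil L^{-(1-\eta)^2-\chi^2}\to0$.

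Outside these two exceptional events, some $i$ satisfies $y(t_i)>(1+c/2)u$ and

$$y(t_i)-y(t_i\pm\delta)\ge4\chi(1-\eta)u-\chi u-2\chi u>0 .$$

The maximum of $y$ over $[t_i-\delta,t_i+\delta]$ is then interior, and it is the required false peak. The probability bounds depend only on $r$, $\delta$, $c$ and $L$. ∎

### 5.2. Loss of FWER control

*Proof of Theorem 1.* (i) As $\delta\downarrow0$, we have $f(2\delta)=o(\delta^2)$ and $1-r(\delta)\sim\delta^2/2$. Fix $\delta<\gamma/2$ with $Kf(2\delta)<(1-r(\delta))/2$, and take $t_j=\tau_j+b_\gamma-\delta$. Then

$$\mu(t_j+\delta)=0,\qquad\mu(t_j)=af(\delta),\qquad\mu(t_j-\delta)=af(2\delta).$$

Lemma 10 applies for large $L$ with some fixed $c>0$. By Lemma 9, $\tilde u\le u+o_P(1)$. Hence $\mathrm{FWER}\to1$.

For each integer $K$ we can thus choose $L_K$, increasing to infinity, so that $\mathrm{FWER}\ge1-1/K$ when $a=Ku$ and $L\ge L_K$. Setting $a_L=Ku$ for $L_K\le L<L_{K+1}$ proves the second claim.

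(ii) Put $b_n=(2-2^{-n})\gamma$ and $d_n=b_n+\gamma$ for $n\ge0$. We take

$$h(t)=\varepsilon_0(\gamma-|t|)_++\sum_{n\ge1}\varepsilon_n\mathbf 1\{|t|\le b_n\},\qquad g=\sum_{n\ge0}\varepsilon_ng_n ,$$

with positive summable coefficients, where $g_n$ is the convolution of $w$ with the $n$th shape. The function $g_n$ is even and supported in $[-d_n,d_n]$.

For $t\ge0$, we have $\dot g_0(t)=\int_0^\gamma[w(t+s)-w(t-s)]\,ds$, which is negative on $(0,2\gamma)$, and $\ddot g_0(0)=-2w(0)$. For $n\ge1$ and $t\ge0$, we have $\dot g_n(t)=-w(t-b_n)$. It follows that (A2) holds and that $g$ is convex on $[2\gamma,3\gamma]$, whatever the coefficients. Also, for $n\ge1$, we have $0\le g_n\le1$ and

$$g_n(d_n-x)=W(x):=\int_{\gamma-x}^\gamma w(s)\,ds,\qquad 0\le x\le\gamma,$$

where $W(x)=o(x^2)$.

For $n\ge1$ choose $\delta_n>0$ with $2\delta_n<d_n-d_{n-1}$ and $W(2\delta_n)\le\chi_n:=(1-r(\delta_n))/4$. Let $c_n=\min\{W(\delta_n),A/2,6\gamma\}$. Now choose $L_n\uparrow\infty$ inductively, writing $u_n=\sqrt{2\log L_n}$ and setting $\varepsilon_n=u_n/a_{L_n}$. By (SS), we can take $L_n$ so large that $J\ge AL_n/2$ and

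$$\pi(L_n;\delta_n,c_n)\le\frac1n,\qquad c_nu_n\ge1,\qquad \varepsilon_n\le2^{-n}\min\Big\{\frac1{8\gamma},\ \min_{1\le i<n}\varepsilon_i\chi_i\Big\}.$$

The indicator terms of $h$ then have total mass at most $1/2$. Choose $\varepsilon_0>0$ so that $\int h=1$.

At $L=L_n$, take $t_j=\tau_j+d_n-\delta_n$. The interval $[t_j-\delta_n,t_j+\delta_n]$ lies in a foot, and the terms $g_i$ with $i<n$ vanish on it. Since $\sum_{i>n}\varepsilon_i\le\varepsilon_n\chi_n$,

$$\mu(t_j)\ge u_nW(\delta_n),\qquad \mu(t_j\pm\delta_n)\le u_n\{W(2\delta_n)+\chi_n\}\le2\chi_nu_n .$$

By Lemma 10, there is a false peak above $u_n+1/2$ with probability at least $1-1/n$. The second part of Lemma 9, applied to the fixed function $g$ just constructed, gives $\tilde u\le u+o_P(1)$. Thus $\mathrm{FWER}\to1$ along $L_n$. ∎

### 5.3. The asymptotic FWER

Throughout this subsection we assume (A1)–(A3) and (SS).

**Lemma 11.** *As $x\downarrow0$, the ratios $f/\dot f$, $\dot f/\ddot f$ and $\ddot f/\dddot f$ are positive and tend to zero, and $f\ddot f/\dot f^2\to1-1/k$. For all small $0<x\le x'$,*

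$$\Big(\frac{\dot f(x)}{\dot f(x')}\Big)^{3/2}\le\frac{\ddot f(x)}{\ddot f(x')}\le\Big(\frac{\dot f(x)}{\dot f(x')}\Big)^{\theta/2}.\tag{9}$$

*Proof.* Convexity gives $f/\dot f\le x$. Put $\sigma=\dot f/\ddot f$. By (A3), $\dot\sigma\to1-\theta$, so $\sigma$ has a finite limit at $0$. That limit is zero, because $1/\sigma=(\log\dot f)'$ is not integrable at $0$. Then $\ddot f/\dddot f\sim\sigma/\theta\to0$.

Since $(\sigma\dot f)'=(1+\dot\sigma)\dot f$, L'Hôpital's rule gives $\sigma\dot f/f\to2-\theta=(1-1/k)^{-1}$. Finally, (9) follows by integration from $d\log\ddot f/d\log\dot f\to\theta$. ∎

For an amplitude $a\ge\min_ja_j$, write $m=af$. For large $L$ there is a unique $\delta(a)\in(0,\gamma)$ with $\dot m(\delta(a))=2u$, and $\dot m>2u$ beyond it. Moreover $\delta(a)\to0$ uniformly in $a$. We call $[0,\delta(a)]$ the *toe* of the foot. By Lemma 11, uniformly in $a$ and over the toe,

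$$m=o(u),\qquad \dddot m\ge K_L\ddot m\ge0\ \text{ with }K_L\to\infty,\qquad \ddot m(\delta(a))/u\to\infty.\tag{10}$$

On the rest of the foot, the intensity (7) is at most $C\phi(2u)=O(L^{-4})$. Indeed, $\ddot m\ge0$ on $[\delta(a),x_0]$, and on $[x_0,\gamma]$ the bound is $Ca\phi(ca)$. Let $\mathbb B$ be the union of $\mathbb S_{0,\gamma}$ and the $2J$ toes. We have shown that

$$\mathrm P\big\{\tilde T\cap(\mathbb S_0\setminus\mathbb B)\ne\varnothing\big\}\to0.\tag{11}$$

Fix a deterministic level $v=u+O(1/u)$. On a toe, define

$$q=v-m-\ddot m,\qquad D=vm-\tfrac12(m^2+\dot m^2),\qquad\text{so that}\quad\dot D=q\,\dot m .$$

By (10), $q$ decreases strictly from $v$ to a negative value. Let $x_*$ be its zero, and put $p=\dot m(x_*)$ and $D_*=D(x_*)=\max D$. Then $\ddot m(x_*)\sim u$.

**Lemma 12.** *Uniformly in $a\ge\min_ja_j$, we have $D_*\sim(1/2-1/k)p^2$ and $D_*-\Delta(a)\to0$, with $D_*=\Delta(a)$ when $v=u$. Moreover,*

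$$\frac1u\int_0^{\delta(a)}e^Dq_+\,dx=(1+o(1))\ell(a)+o(1),\qquad \frac1u\int_0^{\delta(a)}e^{D-|q|}\,dx=o(1+\ell(a)).$$

*Proof.* At $x_*$, Lemma 11 gives $vm-m^2/2\sim m\ddot m\sim(1-1/k)p^2$. This proves the first claim. Outside the toe, the function maximized in (2) is at most $u^2/2-2u^2<0$. On the toe it differs from $D$ by $|v-u|m=o(1)$. This proves the claims about $\Delta(a)$.

For the integrals, it suffices to consider sequences of amplitudes along which $p$ is bounded or $p\to\infty$. If $p$ is bounded, so is $D_*$. Both expressions are then $O(\delta(a))$, and $\ell(a)\to0$.

Suppose now that $p\to\infty$, so that $\ell(a)\sim e^{D_*}/(up)$. Since $q=\dot D/\dot m$ and $\dot m\le p$ on $[0,x_*]$,

$$\int_0^{x_*}e^Dq\,dx\ge\frac{e^{D_*}-1}{p}.$$

For the upper bound, fix $\varepsilon\in(0,1)$ and define $x_\varepsilon$ by $\dot m(x_\varepsilon)=(1-\varepsilon)p$. We split $[0,x_*]$ into three parts.

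First, $[x_\varepsilon,x_*]$ contributes at most $e^{D_*}/\{(1-\varepsilon)p\}$.

Second, the set where $D\le1$ contributes $O(u\delta(a))=o(u)$.

Third, consider the part of $[0,x_\varepsilon]$ where $D>1$. Lemma 11 and the lower bound in (9) give

$$D\le vm\le Cu\,\dot m^2/\ddot m\le Cp^{3/2}\dot m^{1/2}.$$

So $1/\dot m\le Cp^3$ on this part, and it contributes at most $Cp^3e^{D(x_\varepsilon)}$. On $(0,x_*]$ we have $q\ge\ddot m(x_*)-\ddot m$, so the upper bound in (9) gives $q/\ddot m\ge(p/\dot m)^{\theta/2}-1$. Changing variables to $s=\dot m/p$,

$$D_*-D(x_\varepsilon)=\int_{x_\varepsilon}^{x_*}q\,\dot m\,dx\ge p^2\int_{1-\varepsilon}^1(s^{-\theta/2}-1)\,s\,ds .$$

The last integral is a positive constant, so the third contribution is $o(e^{D_*}/p)$. Letting $\varepsilon\downarrow0$ proves the first integral estimate.

For the second, note that $e^{-|q|}\le q/u$ where $q\ge u/2$. That region is negligible by the first estimate. Where $q<u/2$, (10) gives $\ddot m\ge u/3$ and hence $-\dot q\ge\dddot m\ge u$. This region contributes at most $2e^{D_*}/u^2$ to the second expression. That is $o(\ell(a))$, because $p=o(\ddot m(x_*))=o(u)$ by Lemma 11. ∎

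Let $N$ be the number of points $t\in\tilde T\cap\mathbb B$ with $y(t)>v$.

**Lemma 13.** *We have*

$$\mathrm EN=\rho F(v)\Big\{|\mathbb S_{0,\gamma}|+(2+o(1))\sum_j\ell(a_j)+o(J)\Big\},\qquad \mathrm P(N=0)=e^{-\mathrm EN}+o(1).$$

*Proof.* (1) *The mean.* On $\mathbb S_{0,\gamma}$ the intensity is $\rho F(v)\sim e^{-v^2/2}/(2\pi)$. On a toe, (6) gives the intensity

$$\phi(\dot m)\,\{1-\Phi(v-m)\}\,\mathrm E(q+U)_+ .$$

Here $U$ is the sum of an $N(0,\lambda-1)$ variable and the independent overshoot of a standard normal variable above $v-m\sim u$. The overshoot is stochastically smaller than an exponential variable of rate $v-m$. Hence $0\le\mathrm EU\le C/u$ and $\mathrm Ee^{|U|}\le C$. Using Jensen's inequality for the lower bound, and treating $q\le0$ and $q>0$ separately for the upper bound, we obtain

$$q_+\le\mathrm E(q+U)_+\le(1+C/u)\,q_++Ce^{-|q|}.$$

By Mills' ratio, $\phi(\dot m)\{1-\Phi(v-m)\}\sim\rho F(v)e^D/u$ uniformly. Lemma 12 now gives the formula for $\mathrm EN$.

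(2) *Separation.* Let $r$ vanish outside $[-R_0,R_0]$, with $R_0$ an integer, and put $R=R_0+3$. Call a point counted by $N$ *crowded* if another such point lies within distance $R$. We show that the expected number of crowded points tends to zero.

Write

$$z(t+s)=z(t)r(s)-\dot z(t)\dot r(s)+\zeta_t(s).$$

The process $\zeta_t$ is independent of $(z(t),\dot z(t))$, and its law does not depend on $t$. Let $\|\cdot\|$ be the $C^3$ norm on $[-R,R]$. For a small fixed $\eta>0$, call $t$ *irregular* if

$$z(t)>(1+\eta)u,\qquad\text{or}\quad|\dot z(t)|>\eta u,\qquad\text{or}\quad\|\zeta_t\|>\eta u .$$

At a point counted by $N$, (10) gives $z(t)\ge(1-o(1))u$. Since $\ddot\mu\ge0$ on $\mathbb B$, we also have $\ddot y(t)_-\le|z(t)|+\|\zeta_t\|$. On $\{\dot y(t)=0\}$, the second alternative means that $|\dot\mu(t)|>\eta u$. So by (6) and the Borell–TIS inequality, the expected number of irregular counted points is at most

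$$CLu\Big[e^{-(1+\eta)^2u^2/2}+e^{-(1-o(1))u^2/2}\,e^{-c\eta^2u^2}\Big]\to0 .$$

It remains to show that, for small $\eta$ and large $L$, a regular counted point $t$ is not crowded. At such a point $\|z(t+\cdot)/u-r\|\le C\eta$. Fix $0<\delta<\min(b,R)$ with $\ddot r\le-3/4$ on $[-\delta,\delta]$, and suppose that $t'\ne t$ is another counted point.

If $\delta\le|t'-t|\le R$, then

$$y(t')\le\Big(\max_{[\delta,R]}r+C\eta+o(1)\Big)u<v,$$

a contradiction.

If $|t'-t|<\delta$, both points lie in the same component of $\mathbb B$, since different components are separated by a true support. From left to right, a component consists of a descending toe, a set where $\mu=0$, and an ascending toe, some of which may be absent. Between $t$ and $t'$ we have $\ddot z\le-u/2$ and $|\dddot z|\le Cu$. At any zero of $\ddot y$ there, $\ddot\mu\ge u/2$, so the zero lies in a toe. By (10), $\dddot y<0$ at such a zero in the descending toe, and $\dddot y>0$ at such a zero in the ascending toe.

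By Rolle's theorem, $\ddot y$ has a zero between $t$ and $t'$. It is negative at both points, so $\dddot y\ge0$ at the leftmost zero and $\dddot y\le0$ at the rightmost. The leftmost zero is then in the ascending toe and the rightmost in the descending toe, which is impossible.

(3) *Poisson approximation.* Partition the window into consecutive unit cells, the last possibly shorter. Let $X_i$ indicate that cell $i$ contains a counted point, and put $p_i=\mathrm EX_i$ and $\nu=\sum_i p_i$. Then $X_i$ is independent of $\{X_j:|j-i|>R_0+2\}$. Theorem 1 of Arratia, Goldstein and Gordon (1989) gives

$$|\mathrm P(N=0)-e^{-\nu}|\le(1\wedge\nu^{-1})\Big\{\sum_{|i-j|\le R_0+2}p_ip_j+\sum_{0<|i-j|\le R_0+2}\mathrm E X_iX_j\Big\}.$$

The first sum is at most $C\nu\max_ip_i$, and $\max_ip_i\le\mathrm P(\max_{[0,1]}z>u/2)\to0$. The second sum and $\mathrm EN-\nu\ge0$ are both at most a constant times the expected number of crowded points. They tend to zero by step (2). ∎

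*Proof of Theorem 2.* Put $M=\rho|\mathbb S_{0,\gamma}|+J$, which is of order $L$. We first show that $\tilde m/M\to1$ in probability, by counting local maxima in each part of the window.

- The counts in the intersections of $\mathbb S_{0,\gamma}$ with the unit cells are finitely dependent. Each is dominated by the number of local maxima of $z$ in its cell, so they are uniformly integrable. By the weak law of large numbers, their sum is $\rho|\mathbb S_{0,\gamma}|+o_P(L)$.
- By (7), the expected count in the toes is at most $2\rho\sum_j\delta(a_j)=o(L)$. By (11), the rest of the feet contains no local maximum with probability tending to one.
- On $[-b,b]$, we have $\ddot g\le-c$ on an interval around $0$ and $|\dot g|\ge c$ outside it. By (8) and (SS), with probability tending to one each true support contains exactly one local maximum.

Now fix $\varepsilon\in(0,1)$ and let $v_\pm=F^{-1}\big(\alpha/\{(1\pm\varepsilon)M\}\big)$. Then $v_\pm=u+O(1/u)$, and $v_-\le\tilde u\le v_+$ with probability tending to one. Lemma 13 and (11) give

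$$\mathrm P\{V(v_\pm)=0\}=\exp\Big\{-\frac{(1+o(1))\Lambda}{1\pm\varepsilon}\Big\}+o(1).$$

Since $\sup_{x\ge0}|e^{-sx}-e^{-x}|\to0$ as $s\to1$, letting $\varepsilon\downarrow0$ proves (3). ∎

### 5.4. The critical signal strength

*Proof of Corollary 3.* Suppose first that (SS) holds, and use Lemma 12 with $v=u$. Since $\ddot m(x_*)\sim u$,

$$x_*^{k-2}\sim\frac{u}{ac_0k(k-1)},\qquad p\sim\frac{ux_*}{k-1}.$$

Therefore, uniformly in $a\ge\min_j a_j$,

$$\Delta(a)\sim\frac{k-2}{2k(k-1)^2}\,u^2x_*^2\sim\Big(\frac{a^*}{a}\Big)^{2/(k-2)}\log u .$$

In case (i), (SS) holds and $\max_j\ell(a_j)\to0$, so $\limsup\Lambda\le\alpha$ and Theorem 2 gives the claim.

In case (ii), we may pass to a subsequence along which $a/u\to K\in[0,\infty]$. If $K=\infty$, then $\ell(a)\to\infty$ and Theorem 2 applies. If $0<K<\infty$, Theorem 1(i) applies.

Suppose that $K=0$. Let $I=[b+\gamma/3,\,b+2\gamma/3]$, and choose $c>0$ with $g\ge2c$ on $I$. For large $x$, we have $\mathrm P(\max_Iz>x)\ge c'e^{-x^2/2}$ with $c'>0$ [Leadbetter, Lindgren and Rootzén (1983), Theorem 12.2.9]. At $x=u-ca$,

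$$Le^{-x^2/2}=\exp(cau-c^2a^2/2)\to\infty .$$

The restrictions of $z$ to a fixed positive fraction of the intervals $\tau_j+I$ are independent. So, with probability tending to one, there are $j$ and $t\in\tau_j+I$ with $z(t)>u-ca$. Then $y(t)>u+ca$, and $u+ca>\tilde u$ with probability tending to one by Lemma 9.

Let $t'$ be either end of the foot containing $t$. The variance of $z(t)+z(t')$ is bounded away from $4$ as $t$ ranges over $\tau_j+I$. By the Borell–TIS inequality and a union bound, there is $\eta>0$ such that, with probability tending to one, all these sums, over all $j$, are at most $(2-\eta)u$. Since $\mu=o(u)$, it follows that $y(t')\le(1-\eta+o(1))u<y(t)$ at both ends. The maximum of $y$ over this foot is therefore interior, and it is a false report. ∎

### 5.5. Restoring control

*Proof of Theorem 5.* (i) Put $X=(z(t)-\beta\ddot z(t))/\omega$ and $Y=-\ddot z(t)/\sqrt\lambda$. These variables are standard normal, have correlation $\kappa_\beta$, and are independent of $\dot z(t)$. Gaussian integration by parts gives

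$$\mathrm E[Y_+\mathbf 1\{X>x\}]=\phi(0)F(x;\kappa_\beta).$$

At a point where $0\le\mu\le\beta\ddot\mu$, we have $\ddot y_-\le\sqrt\lambda\,Y_+$ and $y-\beta\ddot y\le\omega X$. By (6), the intensity there of local maxima with $(y-\beta\ddot y)/\omega>x$ is at most

$$\phi(0)^2\sqrt\lambda\,F(x;\kappa_\beta)=\rho F(x;\kappa_\beta).$$

The intensity of reports is thus at most $\alpha/L$. Integrating over the window proves the first claim.

If $f\le\beta\ddot f$ on $[0,\gamma]$, then $g\le\beta\ddot g$ outside $(-b,b)$. This inequality is preserved under positive linear combinations of translates, so $\mu\le\beta\ddot\mu$ throughout $\mathbb S_0$. Markov's inequality completes the proof of (i).

(ii) By Lemma 11, $f\le\beta\ddot f$ near $0$. Hence $\mu\le\beta\ddot\mu$ on $\mathbb B$ for large $L$, and the bound on the FWER follows from (i) and (11).

By (8) and (SS), with probability tending to one every true support contains a local maximum at which $y-\beta\ddot y\ge y\ge a_jg(0)/2$. The reporting threshold for $y-\beta\ddot y$ is $O(u)$, so all these maxima are reported. ∎
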